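# HOW MANY UNLABELLED OBSERVATIONS REPLACE THE COVARIATE DENSITY IN THE NONLINEAR STRUCTURAL ERRORS-IN-VARIABLES MODEL?

Claude

*Autonomous unpublished manuscript*

We study nonlinear regression with Gaussian errors in both variables, when $n$ observed pairs are supplemented by $N$ observations of the noisy covariate alone. We ask how large $N$ must be for the parameter to be estimated, locally uniformly, as efficiently as if the covariate density were known. The regression function is bounded on the support, and the density is comparable to a given reference density.

For a reference density of Laplace or Student type, and a regression function analytic in a strip of half-width $\gamma_0$ with an isolated singularity on its edge, the critical value of $\log N$ is $(\log n)^2/(4\gamma_0^2)$. For a regression function of exact smoothness $s_0$ it is $n^{1/s_0+o(1)}$. We also find the critical values for a uniform reference density. Sufficiency holds at every density in the interior of the model, and necessity on an open dense set. If the singularity is a branch point of irrational order, even $\sqrt n$-consistency is impossible below the critical value. For meromorphic regression functions we obtain the exact information bound on the critical scale, away from the levels of the poles. It is a step function that can jump only at these levels. One estimator gives all the upper bounds.

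*AMS subject classifications.* Primary 62J02, 62G20; secondary 62F12, 30B30.

*Key words and phrases.* Errors-in-variables model, semi-supervised estimation, information bound, analytic continuation, overconvergence.

## 1. Introduction.

We consider the model

$$
\begin{cases} Y_i=f_{\beta^0}(X_i)+\xi_i, & i=1,\dots,n,\\ Z_i=X_i+\varepsilon_i, & i=1,\dots,n+N,\end{cases}
$$

in which only the $Y_i$ and the $Z_i$ are observed. The $X_i$, $\xi_i$ and $\varepsilon_i$ are all independent. The $X_i$ have an unknown density $g^0$, the $\varepsilon_i$ are standard Gaussian, and the $\xi_i$ are centered Gaussian with standard deviation $\sigma^0$. The parameter is $\theta=(\beta,\sigma)$. The last $N$ observations carry no response, and we call them *unlabelled*.

When $g^0$ is known the model is parametric, and the regularity of $f_\beta$ in $x$ has no effect on the rate of convergence. We call the inverse Fisher information of this parametric model the *oracle bound*. The law of $Z$ determines $g^0$, so an infinite unlabelled sample amounts to knowing $g^0$. Our aim is to find how large a finite one must be to give the oracle bound, and what can be achieved with less.

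For linear $f_\beta$ and $N=0$, efficient estimation was settled by Bickel and Ritov [2] and van der Vaart [22]. For nonlinear $f_\beta$, the parametric rate has been obtained from a parametric form for $g^0$ [12], from validation data [18] and from repeated measurements [17]. Tsiatis and Ma [21] derived locally efficient estimating equations through the solution of an integral equation.

Taupin [20] treated a general $f_\beta$ without such side information. She started from a least squares criterion for known $g^0$ and inserted an estimate of $\mathbb E[f_\beta(X)\mid Z]$ computed from the $Z_i$ alone. Her upper bounds are of order $\exp\{-\gamma\sqrt{\log n}\}$ for functions analytic in a strip of half-width $\gamma$, and $(\log n)^{-s/2}$ for functions of smoothness $s$. The underlying problem of estimating linear functionals of $g^0$ was studied further in [13].

Butucea and Taupin [5] improved these rates for many regression functions. They reached $n^{-1/2}$ for $\beta/(1+x^2)$, for instance, and asked whether that rate is always attainable. Chen, Gu and Kwon [8] proved that no polynomial rate holds for a related target, the coefficient of the linear projection of $Y$ on a nonanalytic function of $X$.

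We know of no earlier result on the number of unlabelled observations needed. In the usual problems without measurement error, $N/n\to\infty$ is as good as a known covariate distribution [7, 24]. We show that this fails here, even for the logistic and Michaelis–Menten curves, and that no power of $n$ is then enough.

The answer is given instead by rates of Taupin's form, evaluated at $N$. Let $r_N$ denote such a rate. Under the assumptions of Theorem 3.1, the oracle bound is attained when $r_N\le n^{-1/2-\delta}$. When $r_N\ge n^{-1/2+\delta}$, no estimator attains it, for an open dense set of densities. For power laws with irrational exponent and for Weierstrass functions, the same threshold separates the oracle bound from the impossibility of $\sqrt n$-consistency. For meromorphic functions, Theorem 3.2 gives the exact information bound below the threshold.

Let us explain where the threshold comes from. To use the empirical mean of a function $\psi(Z,Y)$, one must center it. This means estimating $\int m_\psi g^0$, where $m_\psi(x)=\mathbb E[\psi(Z,Y)\mid X=x]$. Gaussian convolution produces entire functions, a fact exploited in measurement error models by Stefanski [19]. Hence

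$$m_\psi(x)=F_\psi(x,f_{\beta^0}(x))$$

with $F_\psi$ entire in two variables. The unlabelled sample estimates $\int m_\psi g^0$ at a rate set by the singularities of $f_{\beta^0}$ that survive in $m_\psi$. A singularity that is too close to the support must therefore be cancelled by the choice of $\psi$, and this constraint costs information.

The difficulty is the converse. A function $\psi$ depending on $n$ might suppress the harmful frequencies of $m_\psi$ without removing the singularity. We prove that, for isolated singularities, this cannot happen in the limit. The argument adapts the potential-theoretic treatment of Ostrowski's overconvergence theorem (see Bourion [4]) to a sequence of functions. A duality between estimators and two-point bounds, in the spirit of Donoho and Liu [10], then produces least favorable perturbations of $g^0$.

The estimator is constructed in Section 2. Section 3 states the theorems and Section 4 gives examples. The proofs are in Section 5, and two approximation lemmas are proved in the Appendix.

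## 2. Construction of the estimator.

Throughout, $N=N(n)\ge n$. The true value $\theta^0$ is interior to a compact set $\Theta\subset\mathbb R^d\times(0,\infty)$. If $\sigma^0$ is known, the coordinate $\sigma$ is deleted and all results remain true.

NOTATION 1. We write $\eta_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $\eta=\eta_1$, and $u^\star$ for the Fourier transform of $u$. The density of $(Z,Y)$ is

$$p_{\theta,g}(z,y)=\int k_\theta(z,y\mid x)g(x)\,dx,\qquad k_\theta(z,y\mid x)=\eta(z-x)\eta_\sigma(y-f_\beta(x)).$$

Expectation under $p_{\theta,g}$ is denoted by $P_{\theta,g}$, and the empirical mean over the $n$ pairs by $\mathbb P_n$. We set

$$\dot\ell_{\theta,g}=\partial_\theta\log p_{\theta,g},\qquad m_{\psi,\theta}(x)=\iint\psi(z,y)k_\theta(z,y\mid x)\,dz\,dy .$$

At the true parameter we write simply $p_0$, $\dot\ell$, $m_\psi$, $f$ and $\dot f=\partial_\beta f_{\beta^0}$.

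The covariate takes its values in a set $\mathcal X$, on which a reference density $\bar g$ is given. We consider two designs. Each comes with a cut-off $C_N$ and a function $V$ measuring distance to $\mathcal X$ in the complex plane.

**(U)** $\mathcal X=\mathbb R$, $\log\bar g$ is Lipschitz, and $\int\bar g^{1-\nu}<\infty$ for some $\nu\in(0,1)$. This covers the Laplace, logistic and Student densities. We put

$$C_N=\sqrt{\log N},\qquad V(z)=|\operatorname{Im}z|.$$

**(B)** $\mathcal X=[x_-,x_+]$ and $\bar g$ is uniform. We put

$$C_N=\frac{\log N}{\log\log N},\qquad V(z)=\log\big|w+\sqrt{w^2-1}\big|,\quad w=\frac{2z-x_--x_+}{x_+-x_-},$$

with the square root for which $V\ge0$.

In both designs $V$ vanishes on $\mathcal X$ and is harmonic elsewhere. The set $B_\gamma=\{V<\gamma\}$ is a strip in design (U) and the interior of an ellipse in design (B).

Fix $M>1$. Let $\mathcal G$ be the set of densities with $\bar g/M\le g\le M\bar g$. It is compact for weak convergence. We assume that $g^0$ belongs to the set $\mathcal G^\circ$ of densities satisfying these bounds with some $M'<M$. We equip $\mathcal G^\circ$ with the distance $\|(g-g')/\bar g\|_\infty$, and we write $\|u\|_{1,\bar g}=\int|u|\bar g$.

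ASSUMPTIONS. The following hold throughout the paper.

(A1) The functions $f_\beta(x)$ and $\partial_\beta f_\beta(x)$ are bounded and continuous on $\Theta\times\mathcal X$.

(A2) On $\mathcal X$, $f_\beta\ne f$ for $\beta\ne\beta^0$, and the coordinates of $\dot f$ are linearly independent.

### 2.1. *Estimation of the density.*

Let $\widehat h^\star$ be the empirical characteristic function of the unlabelled sample, set to zero outside $[-\sqrt{\log N},\sqrt{\log N}]$. By Plancherel's formula,

$$\mathbb E\|\widehat h-\eta*g\|_2^2=O(\sqrt{\log N}/N)$$

uniformly in the true density $g$. Let $\widetilde g$ minimize $\|\widehat h-\eta*g\|_2$ over $\mathcal G$, and put

$$\widehat{\mathcal G}=\{g\in\mathcal G:\|\eta*(g-\widetilde g)\|_2\le N^{-1/2}\log N\}.$$

This set contains the true density with probability tending to one, uniformly over $\mathcal G$. Define the seminorm

$$\varrho_N(m)=\inf_{v\in L_2(\mathbb R)}\Big\{\|m-v*\eta\|_{1,\bar g}+\frac{\log N}{\sqrt N}\|v\|_2\Big\}.$$

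Writing $m=(m-v*\eta)+v*\eta$ gives

$$\Big|\int m\,(g-g')\Big|\le2M\varrho_N(m)\qquad\text{for all }g,g'\in\widehat{\mathcal G}.\tag{2.1}$$

### 2.2. *A preliminary estimator.*

Let $(\check\theta,\check g)$ minimize

$$Q_n(\theta,g)=\sum_{j=0}^2\big\|(\mathbb P_n-P_{\theta,g})[Y^j\eta(Z-\cdot)]\big\|_2$$

over $\Theta\times\widehat{\mathcal G}$. Let $\widetilde\theta$ be a point of $\Theta\cap n^{-1/2}\mathbb Z^{d+1}$ nearest to $\check\theta$.

### 2.3. *Construction of $\widehat\theta$.*

For each coordinate $j$, let $\widehat\psi_j$ minimize

$$P_{\widetilde\theta,\widetilde g}\big[(\dot\ell_{\widetilde\theta,\widetilde g})_j-\psi\big]^2+\sqrt n\,\varrho_N(m_{\psi,\widetilde\theta})\tag{2.2}$$

to within $1/n$, among square integrable functions $\psi(z,y)$ that vanish for $|y|>\log n$. We take $\widehat\psi=(\widehat\psi_j)$ to be a measurable function of $(\widetilde\theta,\widetilde g)$. The estimator is

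$$\widehat\theta=\widetilde\theta+\widehat I^{-1}(\mathbb P_n-P_{\widetilde\theta,\widetilde g})\widehat\psi,\qquad \widehat I=P_{\widetilde\theta,\widetilde g}\widehat\psi\widehat\psi^T,\tag{2.3}$$

with $\widehat\theta=\widetilde\theta$ if $\widehat I$ is singular.

REMARK 2.1. The estimator uses $\Theta$, $\mathcal G$ and the family $f_\beta$. It does not need to be told the smoothness or the singularities of $f$. A single correction step from a discretized starting point is Le Cam's device (see [1]). Penalizing an estimating function by its worst-case bias is also a known idea (see, e.g., [3]).

## 3. Asymptotic properties.

A *local sequence* is a sequence $(\theta_n,g_n)$ in $\Theta\times\mathcal G$ such that $\sqrt n(\theta_n-\theta^0)$ is bounded and $\|g_n/g^0-1\|_\infty\to0$. Let $T_n$ be an estimator.

- It is *$\sqrt n$-consistent* if the supremum over local sequences of $\limsup_n\mathbb P_{\theta_n,g_n}(\sqrt n|T_n-\theta_n|>K)$ tends to zero as $K\to\infty$. The same definition applies to a single coordinate.
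- It is *regular* if $\sqrt n(T_n-\theta_n)$ has the same limit law under every local sequence.
- It *attains the oracle bound* if it is regular with limit $\mathcal N(0,I_0^{-1})$, where $I_0=\int\dot\ell\dot\ell^Tp_0$.

Our lower bounds use only local sequences that are contiguous to $(\theta^0,g^0)$ in the experiment formed by all the observations.

NOTATION 2. Let $\mathcal H=L_2(p_0)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a closed subspace $\mathcal S$, let $I(\mathcal S)$ be the Gram matrix of the projections on $\mathcal S$ of the coordinates of $\dot\ell$. For $\psi\in\mathcal H$, put

$$F_\psi(x,y)=\iint\psi(z,w)\eta(z-x)\eta_{\sigma^0}(w-y)\,dz\,dw .$$

This function is entire on $\mathbb C^2$ (Section 5.1), and $m_\psi(x)=F_\psi(x,f(x))$. So $m_\psi$ can be continued analytically wherever $f$ can. If $z_0$ is an isolated singularity of $f$, possibly a branch point, we denote by $\mathcal S(z_0)$ the space of those $\psi$ for which $m_\psi$ extends holomorphically to a neighborhood of $z_0$.

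### 3.1. *The threshold for the oracle bound.*

For an interval $J$, let

$$\omega_k(f,\tau,J)=\sup_{0<t\le\tau}\int_{\{x:\,x,\,x+kt\in J\}}|\Delta_t^kf(x)|\,dx,$$

where $\Delta^k_t$ is the $k$th difference with step $t$. We say that $f$ is *$s$-smooth on $J$* if $\omega_k(f,\tau,J)=O(\tau^s)$ for some $k$. On $\mathbb R$ we require this uniformly over intervals of length one. We use one of the following two assumptions.

ASSUMPTIONS.

(A3) For some $\gamma_0\in(0,\infty)$, $f$ is holomorphic in $B_{\gamma_0}$ and bounded in $B_t$ for every $t<\gamma_0$. There is a point $z_0$ with $V(z_0)=\gamma_0$ such that $f$ can be continued along every path in a punctured disc around $z_0$, but does not extend holomorphically to $z_0$. In this case we set

$$r_N=\exp\{-\gamma_0C_N\}.$$

(A4) For some $s_0\in(0,\infty)$, $f$ is $s$-smooth on $\mathcal X$ for every $s<s_0$. There is an interior point $x_0$ of $\mathcal X$ such that, for $s>s_0$, $f$ is not $s$-smooth on any neighborhood of $x_0$. In this case we set

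$$r_N=C_N^{-s_0}.$$

**THEOREM 3.1.** *Consider design* (U) *or* (B)*, under* (A1)*,* (A2) *and either* (A3) *or* (A4)*. Let $0<\delta<1/2$.*

(a) *If $r_N\le n^{-1/2-\delta}$ for large $n$, then $\widehat\theta$ attains the oracle bound at every $g^0\in\mathcal G^\circ$.*

*Suppose on the contrary that $r_N\ge n^{-1/2+\delta}$ for large $n$.*

(b) *For $g^0$ in an open dense subset of $\mathcal G^\circ$, no estimator attains the oracle bound.*

(c) *Suppose that* (A3) *holds, that $z_0$ is a pole, and that the span of the coordinates of $\dot f$ contains a nonzero function $c_0+c_1f$. Then, at every $g^0\in\mathcal G^\circ$, no estimator attains the oracle bound.*

(d) *Suppose that* (A3) *holds and that $f(x)=A(x)+B(x)(x-z_0)^\alpha$ near $z_0$, with $A$ and $B\not\equiv0$ holomorphic and $\alpha$ real and irrational. Then, at every $g^0\in\mathcal G^\circ$, no coordinate of $\theta$ has a $\sqrt n$-consistent estimator.*

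The span condition in (c) holds whenever the model has a free intercept or a free multiplicative constant. Solving $r_N=n^{-1/2}$ gives the following critical values of $\log N$.

| | Design (U) | Design (B) |
|---|---|---|
| (A3), up to a factor $1+o(1)$ | $\dfrac{(\log n)^2}{4\gamma_0^2}$ | $\dfrac{\log n\,\log\log n}{2\gamma_0}$ |
| (A4), up to a factor $n^{o(1)}$ | $n^{1/s_0}$ | $n^{1/(2s_0)}$ |

REMARK 3.1. In design (U) under (A3), $r_N$ is the rate of Corollary 4.1 of [20], with the same constant in the exponent. Under (A4) it has the form of the logarithmic rate of [20]. We measure smoothness in $L_1$ because our densities are bounded.

REMARK 3.2. Suppose that $\bar g$ is a Gaussian density on $\mathbb R$. Then part (a) holds as in design (U), and parts (b)–(d) hold with $C_N=K\sqrt{\log N}$ for a constant $K$ depending on $\bar g$. The two changes in the proofs are given at the end of the Appendix. Under (A3) the critical value of $\log N$ is thus still of order $(\log n)^2$, but we do not identify the constant.

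For entire functions of finite order a power of $n$ is enough.

**PROPOSITION 3.1.** *In design* (B)*, let $f$ be entire of order at most $\rho$, where $2\le\rho<\infty$. If $N\ge n^{\rho/2+\delta}$ for some $\delta>0$, then $\widehat\theta$ attains the oracle bound.*

### 3.2. *The information bound below the threshold.*

ASSUMPTION.

(A5) The function $f$ is meromorphic in $\mathbb C$. In design (U), it is bounded outside a compact subset of each closed horizontal strip.

For $0<\gamma\le\infty$ define

$$\mathcal S_\gamma=\{\psi\in\mathcal H: m_\psi\text{ extends holomorphically to }B_\gamma\},\qquad I_\gamma=I(\mathcal S_\gamma).$$

The space $\mathcal S_\gamma$ is the intersection of the spaces $\mathcal S(z)$ over the poles $z$ in $B_\gamma$.

**THEOREM 3.2.** *Consider design* (U) *or* (B)*, under* (A1)*,* (A2) *and* (A5)*. Let $g^0\in\mathcal G^\circ$ and suppose that*

$$\frac{\log n}{2C_N}\longrightarrow\gamma\in(0,\infty].$$

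(a) *If a regular estimator exists, then $I_\gamma$ is nonsingular, and the limit law of the estimator is the convolution of $\mathcal N(0,I_\gamma^{-1})$ with a probability measure.*

(b) *If $\gamma<\infty$ and no pole satisfies $V(z)=\gamma$, then $I_\gamma$ is nonsingular and $\widehat\theta$ is regular with limit $\mathcal N(0,I_\gamma^{-1})$.*

(c) *The conclusion of* (b) *also holds for $\gamma=\infty$ in design* (B)*, under three further conditions:*

- *$N\ge n^{1+\delta}$ for some $\delta>0$;*
- *$Df$ is entire for some real entire function $D\not\equiv0$ of exponential type;*
- *$|f(z)|=O(|z|)$ on a sequence of concentric circles whose radii $R_j\uparrow\infty$ have bounded ratios $R_{j+1}/R_j$.*

REMARK 3.3. The map $\gamma\mapsto I_\gamma$ is a nonincreasing step function, and it equals $I_0$ as long as $B_\gamma$ contains no pole. A pole $z$ constrains the efficient score as long as $\exp\{-V(z)C_N\}$ exceeds $n^{-1/2}$ by a power of $n$. Theorem 3.1(b), (c) shows when the first step is a true jump. We do not claim that every later pole produces one.

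## 4. Applications.

In all the examples the multiplicative constant is nonzero and $\Theta$ is chosen so that (A1) and (A2) hold.

### 4.1. *Meromorphic functions.*

EXAMPLE (Michaelis–Menten curve). In design (B), let $f_\beta(x)=\beta_1x/(\beta_2+x)$, with $x_-\ge0$ and $\beta_2>0$. There is one pole, at level

$$\gamma_0=\log\frac{\sqrt{x_++\beta^0_2}+\sqrt{x_-+\beta^0_2}}{\sqrt{x_++\beta^0_2}-\sqrt{x_-+\beta^0_2}}.$$

Theorem 3.2, whose proof applies along subsequences, shows that the best covariance of a regular estimator is $I_\infty^{-1}$ over the whole range

$$(1+\delta)\log n\le\log N\le(1-\delta)\frac{\log n\,\log\log n}{2\gamma_0}.$$

It drops to $I_0^{-1}$ once $\log N\ge(1+\delta)\log n\log\log n/(2\gamma_0)$. By Theorem 3.1(c), the two matrices differ for every $g^0\in\mathcal G^\circ$.

EXAMPLE (Logistic and Cauchy curves). In design (U), let $f_\beta(x)=\beta_1/(1+e^{-\beta_2(x-\beta_3)})$ with $\beta_2>0$. The poles are at levels $(2j-1)\pi/\beta_2^0$, $j\ge1$. The information bound can therefore change only at

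$$\log N\sim\Big(\frac{\beta^0_2\log n}{2\pi(2j-1)}\Big)^2 .$$

For every $g^0\in\mathcal G^\circ$, the value $j=1$ gives the threshold for the oracle bound. For $f_\beta(x)=\beta/(1+x^2)$ the threshold is $\log N\sim(\log n)^2/4$, although the parametric rate is available with no unlabelled data [5].

### 4.2. *Functions with a branch point.*

EXAMPLE (Power laws). In design (B), let $f_\beta(x)=\beta_1x^{\beta_2}$ with $x_->0$ and $\beta_2^0$ irrational. Theorem 3.1(a), (d) applies with $z_0=0$. The critical value of $\log N$ is

$$\frac{\log n\,\log\log n}{2\log\{(\sqrt{x_+}+\sqrt{x_-})/(\sqrt{x_+}-\sqrt{x_-})\}}.$$

If $\log N$ is smaller by a fixed factor, there is no $\sqrt n$-consistent estimator. If it is larger by a fixed factor, $\widehat\theta$ is as efficient as if $g^0$ were known.

In design (U) the same holds for $\beta_1(1+x^2)^{-\beta_2}$ with $\beta^0_2>0$ irrational, and the critical value is $(\log n)^2/4$. Since observations can be discarded, the negative statements also cover $N=0$.

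### 4.3. *Functions of finite smoothness.*

EXAMPLE (Broken line). Let $f_\beta(x)=\beta_1+\beta_2(x-x_0)_+$ in design (B), with a known interior knot $x_0$. Then $s_0=2$. For an open dense set of densities, the threshold for the oracle bound is $\log N=n^{1/4+o(1)}$.

When $f$ is rough everywhere, the threshold again governs $\sqrt n$-consistency itself.

**COROLLARY 4.1.** *In either design, let $f_\beta(x)=\beta\sum_{j\ge0}2^{-js_0}\cos(2^jx)$, with $s_0>0$ and $\beta^0\ne0$. Let $g^0\in\mathcal G^\circ$ and $0<\delta<1/2$. If $C_N^{-s_0}\le n^{-1/2-\delta}$, then $\widehat\theta$ attains the oracle bound. If $C_N^{-s_0}\ge n^{-1/2+\delta}$, then $\beta$ has no $\sqrt n$-consistent estimator.*

## 5. Proofs.

We first reduce the lower and upper bounds to statements about the functions $m_\psi$ (Sections 5.1–5.3). Section 5.4 contains the main analytic argument, and the theorems are deduced in Sections 5.5 and 5.6. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

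### 5.1. *Preliminaries.*

Put $\bar h=\eta*\bar g$. Since $f$ is bounded and $g^0\ge\bar g/M$,

$$p_0(z,y)\ge c\,\bar h(z)\eta_{\sigma^0}(y)e^{-C|y|},\qquad \bar h(z)\ge c\,\eta(z)e^{-C|z|}.\tag{5.1}$$

By the Cauchy–Schwarz inequality, the integral defining $F_\psi$ converges locally uniformly on $\mathbb C^2$, and

$$|F_\psi(x,y)|\le C\|\psi\|\exp\{C|x|^2+C|y|^2\}.\tag{5.2}$$

Thus $F_\psi$ is entire. By Montel's theorem, weak convergence of $\psi_n$ to $\psi$ implies locally uniform convergence of $F_{\psi_n}$ to $F_\psi$. Membership of $\mathcal S(z_0)$ means that $F_\psi(x,f(x))$ is single valued around $z_0$ and has no principal part. Hence $\mathcal S(z_0)$ is closed.

Fubini's theorem and the identity $\partial_\sigma\eta_\sigma=\sigma\eta_\sigma''$ give

$$\langle\psi,\dot\ell\rangle=\int\big(\dot f(x)\,\partial_yF_\psi(x,f(x)),\ \sigma^0\partial_y^2F_\psi(x,f(x))\big)g^0(x)\,dx.\tag{5.3}$$

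Uniformly on $\Theta\times\mathcal G$ we have $|\dot\ell_{\theta,g}|\le C(1+y^2)$ and $p_{\theta,g}\le C\bar h(z)e^{-cy^2}$. So if $\theta\to\theta^0$ and $g\to g^0$ weakly in $\mathcal G$, dominated convergence gives

$$p_{\theta,g}\to p_0\ \text{ pointwise},\qquad \dot\ell_{\theta,g}\sqrt{p_{\theta,g}}\to\dot\ell\sqrt{p_0}\ \text{ in }L_2(\mathbb R^2).\tag{5.4}$$

We regard functions of $z$ alone as elements of $\mathcal H$. A sequence $(\psi_n)$, possibly indexed by a subsequence, is *admissible* if there are functions $v_n(z)$ with

$$\|\psi_n\|=O(1),\qquad\|v_n\|=O(\sqrt N),\qquad\|m_{\psi_n}-v_n*\eta\|_{1,\bar g}=O(n^{-1/2}).\tag{5.5}$$

Since $\|m_\psi\|_{1,\bar g}\le M\|\psi\|$, Lemma A.1 of the Appendix then applies to $v_n*\eta$. A fixed $\psi\in\mathcal H$ is *resolved* if $\sqrt n\varrho_N(m_\psi)\to0$. The constant sequence equal to a resolved function is admissible.

### 5.2. *Reduction of the lower bounds.*

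For $e\in\mathcal H$, let $d_n(e)$ be the supremum of $\langle e,\psi\rangle$ over all pairs $(\psi,v)$ with

$$\|\psi\|\le1,\qquad\|v\|\le\sqrt{N/n},\qquad\int|m_\psi-v*\eta|\,g^0\le n^{-1/2}.$$

If a closed subspace $\mathcal S$ contains all weak limits of admissible sequences, then $d_n(e)\to0$ for every $e\perp\mathcal S$, by weak compactness.

**LEMMA 5.1.** *Let $\mathcal S$ be a closed subspace. Suppose that, along some subsequence, $d_n(e)\to0$ for every $e\perp\mathcal S$.*

(a) *If $I(\mathcal S)t=0$ and $t_j\ne0$, then $\theta_j$ has no $\sqrt n$-consistent estimator.*

(b) *If a regular estimator exists, then $I(\mathcal S)$ is nonsingular, and the limit law is the convolution of $\mathcal N(0,I(\mathcal S)^{-1})$ with a probability measure.*

PROOF. For bounded $a$, put $\mathsf Aa=\mathbb E[a(X)\mid Z,Y]$ and $\mathsf A'a=\mathbb E[a(X)\mid Z]$. For $\|\psi\|\le1$ and $\|v\|\le\sqrt{N/n}$, consider

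$$\langle e,\psi\rangle-\int a\,(m_\psi-v*\eta)\,g^0+n^{-1/2}\|a\|_\infty .$$

The integral equals $\langle\mathsf Aa,\psi\rangle-\langle\mathsf A'a,v\rangle$. The expression is convex and continuous in $a$. It is affine and weakly continuous in $(\psi,v)$, which ranges over a weakly compact convex set. By Sion's minimax theorem we may exchange the infimum over $a$ with the supremum over $(\psi,v)$. This gives

$$d_n(e)=\inf_a\Big\{\|e-\mathsf Aa\|+\sqrt{N/n}\,\|\mathsf A'a\|+n^{-1/2}\|a\|_\infty\Big\}.$$

Let $\widetilde\ell$ be the projection of $\dot\ell$ on $\mathcal S$, and apply this identity to the coordinates of $\dot\ell-\widetilde\ell$. Along the subsequence we obtain vector functions $a_n$ with

$$\mathsf Aa_n\to\dot\ell-\widetilde\ell,\qquad\|\mathsf A'a_n\|=o(\sqrt{n/N}),\qquad\|a_n\|_\infty=o(\sqrt n).$$

Since $|\int a_ng^0|\le\|\mathsf A'a_n\|$, we may center $a_n$ without losing these properties. Take $a_n=0$ off the subsequence. For fixed $t$,

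$$\theta_{n,t}=\theta^0+t/\sqrt n,\qquad g_{n,t}=g^0\,(1-t^Ta_n/\sqrt n)$$

is a local sequence.

The $\chi^2$-divergence of $\eta*g_{n,t}$ from $\eta*g^0$ is $\|t^T\mathsf A'a_n\|^2/n=o(1/N)$. So the likelihood ratio of the unlabelled sample tends to one in probability.

For the pairs, we have $p_{\theta^0,g_{n,t}}=p_0(1-t^T\mathsf Aa_n/\sqrt n)$, and the last factor tends uniformly to one. Hence

$$\sqrt n\big(\sqrt{p_{\theta^0,g_{n,t}}}-\sqrt{p_0}\big)\to-\tfrac12t^T(\dot\ell-\widetilde\ell)\sqrt{p_0}\quad\text{in }L_2(\mathbb R^2).$$

Integrating (5.4) along the segment from $\theta^0$ to $\theta_{n,t}$ and adding, we get

$$\sqrt n\big(\sqrt{p_{\theta_{n,t},g_{n,t}}}-\sqrt{p_0}\big)\to\tfrac12t^T\widetilde\ell\sqrt{p_0}\quad\text{in }L_2(\mathbb R^2).$$

Along the subsequence, the experiments indexed by $t$ are therefore locally asymptotically normal with information $I(\mathcal S)$ ([23], Lemma 3.10.11).

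Suppose that $I(\mathcal S)t=0$. For every $\lambda$, the laws indexed by $0$ and by $\lambda t$ then merge in total variation. Take $\lambda|t_j|>2K$. Under one of these two sequences, the probability of an error larger than $K/\sqrt n$ in $\theta_j$ has upper limit at least $1/2$. This proves (a).

A regular estimator is $\sqrt n$-consistent. So (b) follows from (a) and the convolution theorem for locally asymptotically normal experiments ([23], Theorem 3.11.2). □

### 5.3. *Reduction of the upper bounds.*

**LEMMA 5.2.** *Let $\mathcal S$ be a closed subspace containing the constants. Assume that:*

(i) *$\mathcal S$ contains all weak limits of admissible sequences;*

(ii) *the resolved functions are dense in $\mathcal S$;*

(iii) *there is a real entire $D\not\equiv0$ of exponential type such that $\sqrt n\varrho_N(wf^j)\to0$ for $j=0,1,2$ and every $w(x)=q(x)D(x)^2e^{-x^2/8}$ with $q$ a polynomial.*

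*Then $I(\mathcal S)$ is nonsingular, and $\widehat\theta$ is regular with limit $\mathcal N(0,I(\mathcal S)^{-1})$.*

PROOF. We work under a local sequence $(\theta_n,g_n)$, on the event $g_n\in\widehat{\mathcal G}$.

*Step 1. The preliminary estimator.* For $j=0,1,2$, the functions $\Gamma_j(\theta,g)=P_{\theta,g}[Y^j\eta(Z-\cdot)]$ are the convolutions of $\eta*\eta$ with

$$g,\qquad f_\beta g,\qquad(f_\beta^2+\sigma^2)g.$$

A variance computation gives $Q_n(\theta_n,g_n)=O_p(n^{-1/2})$. Therefore

$$\|\Gamma_j(\check\theta,\check g)-\Gamma_j(\theta_n,g_n)\|_2=O_p(n^{-1/2}).\tag{5.6}$$

The $\Gamma_j$ are continuous on the compact set $\Theta\times\mathcal G$, and by (A2) they identify $(\theta^0,g^0)$. Hence $(\check\theta,\check g)$ is consistent.

Let $w$ be as in (iii). Shifting the line of integration gives $|w^\star(t)|\le Ce^{-2t^2+C|t|}$. So $w=\varphi*\eta*\eta$ with $\varphi\in L_2(\mathbb R)$. Take the inner product with $\varphi$ in (5.6) for $j=1$, and apply (2.1) to $wf$. We obtain $\int w(f_{\check\beta}-f)\check g=O_p(n^{-1/2})$, that is,

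$$\Big(\int w\dot fg^0+o_p(1)\Big)^T(\check\beta-\beta^0)=O_p(n^{-1/2}).$$

The vectors $\int w\dot fg^0$ span $\mathbb R^d$. Otherwise, for some $t\ne0$, the function $t^T\dot fD^2e^{-x^2/8}g^0$ would have Gaussian decay and vanishing moments. It would then be zero, contrary to (A2). Thus $\check\beta-\beta^0=O_p(n^{-1/2})$.

The same argument with $j=2$ and $q=1$ gives $(\check\sigma^2-(\sigma^0)^2)\int w\check g=O_p(n^{-1/2})$. We conclude that $\widetilde\theta-\theta^0=O_p(n^{-1/2})$.

The functions $(\varphi*\eta)(z)y^j$, $j=1,2$, are resolved, so they belong to $\mathcal S$. By (5.3), their inner products with $\dot\ell$ span $\mathbb R^{d+1}$. Hence $I(\mathcal S)$ is nonsingular.

*Step 2. Convergence of $\widehat\psi$.* Replace $(\widetilde\theta,\widetilde g)$ by a deterministic sequence $(\theta'_n,g'_n)$ with

$$\theta_n'-\theta^0=O(n^{-1/2}),\qquad\|\eta*(g_n'-g_n)\|_2\le N^{-1/2}\log N.$$

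Then $g_n'\to g^0$ weakly. On $E_n=\{|y|\le\log n\}$ we have, uniformly in $x$,

$$|k_{\theta_n'}/k_{\theta^0}-1|\le Cn^{-1/2}(1+y^2).\tag{5.7}$$

Write $p_n'=p_{\theta_n',g_n'}$. The ratio $p_n'/p_0$ is bounded above and away from zero on $E_n$, and it tends pointwise to one. For $\psi$ supported on $E_n$, (5.7) gives

$$\|m_{\psi,\theta_n'}-m_\psi\|_{1,\bar g}\le Cn^{-1/2}\|\psi\|.\tag{5.8}$$

Let $\psi$ be resolved and put $\psi_n=\psi\mathbb 1_{E_n}$. The Gaussian tails of $Y$ give $\|m_{\psi_n}-m_\psi\|_{1,\bar g}=o(n^{-1/2})$. By (5.7) and dominated convergence,

$$m_{\psi_n,\theta_n'}=m_\psi+(\theta_n'-\theta^0)^T\dot m+o(n^{-1/2})\quad\text{in }L_1(\bar g),$$

where $\dot m=\iint\psi\,\partial_\theta k_{\theta^0}\,dz\,dy$ does not depend on $n$.

The seminorm $\varrho_N$ is bounded by $\|\cdot\|_{1,\bar g}$. It tends to zero at each fixed element of $L_1(\bar g)$, because the functions $v*\eta$ are dense in that space. Thus the penalty in (2.2) tends to zero at $\psi_n$, while the first term tends to $\|\dot\ell_j-\psi\|^2$. Let $\widetilde\ell$ be the projection of $\dot\ell$ on $\mathcal S$. By (ii), the minimum of (2.2) has upper limit at most $\|\dot\ell_j-\widetilde\ell_j\|^2$.

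It follows from this bound and (5.8) that $(\widehat\psi_j)$ is admissible. Any weak limit $\psi$ therefore lies in $\mathcal S$. Along the corresponding subsequence, (5.4) shows that

$$\big((\dot\ell_{\theta'_n,g'_n})_j-\widehat\psi_j\big)\sqrt{p_n'}\to(\dot\ell_j-\psi)\sqrt{p_0}\quad\text{weakly in }L_2(\mathbb R^2).$$

By lower semicontinuity of the norm, $\|\dot\ell_j-\psi\|\le\|\dot\ell_j-\widetilde\ell_j\|$. This forces $\psi=\widetilde\ell_j$. The norms then converge, so the convergence is strong and the penalty tends to zero. We have proved that

$$\|\widehat\psi_j-\widetilde\ell_j\|\to0,\qquad\sqrt n\,\varrho_N(m_{\widehat\psi_j,\theta_n'})\to0.\tag{5.9}$$

*Step 3. The correction.* Keep the same deterministic sequence, and decompose $\sqrt n(\mathbb P_n-P_{\theta_n',g_n'})\widehat\psi$ as

$$\sqrt n(\mathbb P_n-P_{\theta_n,g_n})\widehat\psi+\sqrt n(P_{\theta_n,g_n}-P_{\theta_n',g_n})\widehat\psi+\sqrt n\int m_{\widehat\psi,\theta_n'}(g_n-g_n').$$

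The third term tends to zero by (2.1) and (5.9). The second equals $I(\mathcal S)\sqrt n(\theta_n-\theta_n')+o(1)$ by (5.4) and (5.9). Since $p_{\theta_n,g_n}\le Cp_0$ on $E_n$, the first differs by $o_p(1)$ from

$$G_n=\sqrt n(\mathbb P_n-P_{\theta_n,g_n})(\widetilde\ell\,\mathbb 1_{E_n}).$$

The function $\widetilde\ell$ has mean zero under $p_0$, because $\mathcal S$ contains the constants. Lindeberg's theorem gives $G_n\Rightarrow\mathcal N(0,I(\mathcal S))$. Also $\widehat I\to I(\mathcal S)$. Hence

$$\sqrt n(\widehat\theta-\theta_n)=I(\mathcal S)^{-1}G_n+o_p(1).$$

This holds for every deterministic sequence of the above kind, and therefore uniformly over them. Now $\widetilde g$ is independent of the pairs. By Step 1, $\widetilde\theta$ lies, with probability arbitrarily close to one, in a deterministic set of grid points of bounded cardinality. Conditioning on $\widetilde g$ and taking a union bound over this set gives the same expansion for the estimator itself. □

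### 5.4. *Weak limits of admissible sequences.*

We use three classical facts on subharmonic functions, which may be identically $-\infty$ (see [15], Sections 3.4 and 3.6, and [11], Theorem 1.6.13).

- Let $s_n$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $s$ of $\limsup s_n$ is subharmonic. On a compact set where $s<0$, we have $s_n\le-c$ for large $n$ (Hartogs' lemma).
- An isolated point is removable for a subharmonic function that is bounded above near it.
- For a subharmonic function bounded above on a domain whose boundary contains an arc, the maximum principle holds even if finitely many boundary points, including $\infty$, are ignored.

**LEMMA 5.3.** *Suppose that $\liminf\log n/(2C_N)\ge\gamma$, where $0<\gamma<\infty$. Let $\psi$ be the weak limit of an admissible sequence.*

(a) *If $f$ is meromorphic in $\mathbb C$, then $\psi\in\mathcal S(z)$ for every pole $z$ with $V(z)<\gamma$.*

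(b) *If* (A3) *holds and $\gamma_0<\gamma$, then $\psi\in\mathcal S(z_0)$.*

PROOF. Put $m_n=m_{\psi_n}$, $u_n=v_n*\eta$ and $c_n=\log n/(2\gamma)$. Let $U$ and $W$ be the upper semicontinuous regularizations of

$$\limsup c_n^{-1}\log^+|u_n|\qquad\text{and}\qquad\limsup c_n^{-1}\log|m_n-u_n|.$$

By Lemma A.1, $U$ is subharmonic in $\mathbb C$ and $0\le U\le V$. On any domain to which $f$ has been continued, the $m_n$ are locally bounded and converge locally uniformly to $m_\psi$. On such a domain $W$ is subharmonic, and

$$U=\max(W,0).\tag{5.10}$$

We first show that, for $x$ interior to $\mathcal X$,

$$\limsup_{z\to x,\ z\notin\mathbb R}W(z)\le-\gamma.\tag{5.11}$$

Take a small upper or lower half-disc centered at $x$. Let $\mu(z)$ be the harmonic measure of its diameter, seen from $z$. On the diameter, harmonic measure has a bounded density. Subharmonicity, Jensen's inequality and (5.5) give

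$$\log|m_n(z)-u_n(z)|\le\mu(z)\log(C_zn^{-1/2})+(1-\mu(z))Cc_n .$$

Thus $W\le-\gamma\mu+C(1-\mu)$. Since $\mu(z)\to1$ as $z\to x$, (5.11) follows.

*Proof of* (a). Since $W\le V$, the function $W$ extends subharmonically across the poles. The function $W-V$ is subharmonic and nonpositive on $\mathbb C\setminus\mathcal X$. By (5.11) and the maximum principle, $W\le V-\gamma$ there.

So $W<0$ on a small circle around any pole in $B_\gamma$. On this circle the entire functions $u_n$ converge uniformly to $m_\psi$. Hence $m_\psi$ has no principal part at the pole.

*Proof of* (b). Define

$$\phi(t)=\sup_{V\le t}U\quad(t\ge0),\qquad\chi(t)=\max\Big(-\gamma,\sup_{0<V\le t}W\Big)\quad(0<t<\gamma_0),$$

and $\chi(0)=-\gamma$. Both functions are nondecreasing. Both are convex, by the maximum principle applied to $U$ or $W$ minus an affine function of $V$, between two level sets of $V$. At level zero this uses (5.11).

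As $0\le\phi(t)\le t$ for all $t\ge0$, the slopes of $\phi$ are at most one. By (5.10), $\phi=\max(\chi,0)$ on $[0,\gamma_0)$. If $\chi(t)>0$ for some $t<\gamma_0$, then $\phi=\chi$ on $[t,\gamma_0)$, with slopes at least $\gamma/t>1$. This is impossible. Hence $\chi\le0$ and $\phi=0$ on $[0,\gamma_0)$, and convexity gives

$$W\le-\frac{\gamma}{\gamma_0}(\gamma_0-V)\ \text{ on }\{0<V<\gamma_0\},\qquad U\le V-\gamma_0\ \text{ on }\{V\ge\gamma_0\}.\tag{5.12}$$

Near $z_0$ the function $V$ is harmonic with nonzero gradient. Choose a conformal coordinate $\zeta$ with $\zeta(z_0)=0$ and $\operatorname{Re}\zeta=\gamma_0-V$. Locally, $B_{\gamma_0}$ is the set $|\arg\zeta|<\pi/2$. By (A3), for small $r_0$ the function $f$ continues to the sector

$$\Sigma=\{0<|\zeta|<r_0,\ |\arg\zeta|<3\pi/2\}$$

of the Riemann surface of the logarithm.

The function $Q=W+\operatorname{Re}\zeta$ is subharmonic on $\Sigma$. Since $\gamma>\gamma_0$, the first bound in (5.12) gives $Q<0$ for $|\arg\zeta|<\pi/2$. The second bound and $W\le U$ give $Q\le0$ on the rest of $\Sigma$. Therefore $Q<0$ throughout $\Sigma$.

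The map $\zeta\mapsto\zeta^{1/3}$ sends $\Sigma$ onto a half-disc. In the concentric half-disc of half the radius, compare $Q$ with the harmonic measure of a closed arc of the semicircle, on which $Q\le-c$. This gives $Q\le-c\operatorname{Re}\zeta^{1/3}$ near the vertex. Consequently, for $|\arg\zeta|\le5\pi/4$ and small $|\zeta|$,

$$W\le|\zeta|-c|\zeta|^{1/3}\cos(5\pi/12)<0 .$$

Thus $u_n\to m_\psi$ locally uniformly on a sector that covers more than a full turn around $z_0$. The entire functions $u_n$ then converge uniformly on a small closed curve around $z_0$, and hence inside it. Their limit is a holomorphic extension of $m_\psi$. □

**LEMMA 5.4.** *Suppose that $C_N\le n^{1/(2s)-2\epsilon}$ for some $s,\epsilon>0$. Let $x_0$ be interior to $\mathcal X$, and let $(\psi_n)$ be admissible with $|\partial_yF_{\psi_n}(x_0,f(x_0))|\ge c$. Then there are a neighborhood $J$ of $x_0$ and an integer $k$ such that, along the indices of the sequence,*

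$$\omega_k(f,n^{-1/(2s)},J)=O(n^{-1/2}).$$

PROOF. Keep the notation $m_n$, $u_n$. By (5.2), the derivatives of $F_{\psi_n}$ are locally bounded, uniformly in $n$. Invert the map $(x,y)\mapsto(x,F_{\psi_n}(x,y))$ on a fixed neighborhood of $(x_0,f(x_0))$, and multiply the inverse by a smooth cut-off. Since $f$ is continuous, we obtain an interval $J'$ around $x_0$ on which

$$f(x)=H_n(x,m_n(x)).$$

Here the $H_n$ are smooth on $\mathbb R^2$, with each derivative bounded uniformly in $n$.

Near $J'$ we have $V(z)\le C|\operatorname{Im}z|$. Lemma A.1 and Cauchy's inequality on discs of radius $1/C_N$ give $|u_n^{(k)}|\le C_kC_N^{k+2}$ on $J'$.

Put $\lambda=n^{1/(2s)-\epsilon}$ and $K_\lambda(x)=\lambda K(\lambda x)$. Here $K$ is smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,k-1$. For $k$ large, Taylor's formula gives

$$|u_n-u_n*K_\lambda|\le CC_N^2n^{-k\epsilon}\le Cn^{-1/2}$$

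on a smaller interval $J$. Together with (5.5), this shows that $m_n*K_\lambda$ is within $Cn^{-1/2}$ of $m_n$ in $L_1(J)$. Its $j$th derivative is $O(\lambda^j)$ on $J$, because $m_n$ is bounded on $J'$.

The function $f_n=H_n(\cdot,m_n*K_\lambda)$ therefore satisfies $\int_J|f-f_n|\le Cn^{-1/2}$ and $|f_n^{(k)}|\le C\lambda^k$ on $J$. It follows that

$$\omega_k(f,\tau,J)\le Cn^{-1/2}+C(\tau\lambda)^k.$$

Take $\tau=n^{-1/(2s)}$ and $k\epsilon\ge1/2$. □

### 5.5. *Proofs of Theorem* 3.1, *Proposition* 3.1 *and Corollary* 4.1.

*Part* (a) *and Proposition* 3.1. We apply Lemma 5.2 with $\mathcal S=\mathcal H$ and $D=1$. Let $\mathcal D$ be the space of polynomials in $(z,y)$ multiplied by $e^{-z^2/6}$. It is dense in $\mathcal H$. Indeed, if $\psi\perp\mathcal D$, then $\psi p_0e^{-z^2/6}$ has an entire Laplace transform and vanishing moments.

For $\psi\in\mathcal D$, the function $m_\psi$ is a linear combination of functions

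$$m(x)=q(x)e^{-x^2/8}f(x)^j,$$

with $q$ a polynomial. It suffices to show that $\sqrt n\varrho_N(m)\to0$ for each of them.

Under (A3), Lemma A.2(a) gives $\varrho_N(m)\le r_N^{1-o(1)}$. Under (A4), we use that for $s>0$ the bounded functions in the Besov space $B^s_{1,\infty}$ form an algebra ([16], Section 4.6.4). A partition of unity then shows that $m\in B^s_{1,\infty}(\mathcal X)$ for every $s<s_0$. Lemma A.2(b) gives again $\varrho_N(m)\le r_N^{1-o(1)}$. In the setting of Proposition 3.1, $m$ is entire of order at most $\rho$, and Lemma A.2(c) applies.

*Part* (b). Under (A3) we have $\log n/(2C_N)\ge\gamma_0/(1-2\delta)>\gamma_0$. By Lemma 5.3(b), Lemma 5.1 applies with $\mathcal S=\mathcal S(z_0)$.

Under (A4), let $e\in\mathcal H$ represent the functional $\psi\mapsto\partial_yF_\psi(x_0,f(x_0))$, and put $\mathcal S=e^\perp$. The hypothesis on $r_N$ gives $C_N\le n^{1/(2s)-2\epsilon}$ for some $s>s_0$ and $\epsilon>0$. If $\liminf d_n(e)>0$, Lemma 5.4 applies to all large $n$. Then $f$ is $s$-smooth near $x_0$, contrary to (A4). So $d_n(e)\to0$ along a subsequence, and Lemma 5.1 applies again.

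In both cases $I(\mathcal S)\le I_0$, with equality only if all coordinates of $\dot\ell$ lie in $\mathcal S$. By Lemma 5.1(b), the oracle bound cannot be attained if one coordinate lies outside $\mathcal S$. We show that this is so for an open dense set of densities.

There is a linear functional $\Lambda$ on entire functions of $(x,y)$, continuous for locally uniform convergence and independent of $g^0$, such that

$$\Lambda(F_\psi)=0\ \text{ for }\psi\in\mathcal S,\qquad\Lambda(1)=0,\qquad\Lambda(y)\neq0 .$$

It is defined as follows.

- Under (A4), $\Lambda(F)=\partial_yF(x_0,f(x_0))$.
- Under (A3), if two branches $f_1,f_2$ take different values at a point $x$ near $z_0$, then $\Lambda(F)=F(x,f_1(x))-F(x,f_2(x))$.
- Otherwise $f$ is single valued around $z_0$ with a nonzero principal part, and $\Lambda(F)=\oint F(x,f(x))(x-z_0)^jdx$ for a suitable $j\ge0$.

For a probability measure $G$ on $\mathcal X$, the score for $\beta_1$ at $(\theta^0,G)$ is

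$$S_G=(\sigma^0)^{-2}\,\mathbb E_G[\dot f_1(X)(Y-f(X))\mid Z,Y].$$

It is bounded by $C(1+|y|)$ and is pointwise continuous for weak convergence of $G$. Hence $L(G)=\Lambda(F_{S_G})$ is weakly continuous, and $\{L\ne0\}$ is open in $\mathcal G^\circ$.

At a point mass $x_1$ with $\dot f_1(x_1)\ne0$, we have $L=(\sigma^0)^{-2}\dot f_1(x_1)\Lambda(y)\ne0$. By continuity there is a density $g^1$, with $g^1/\bar g$ bounded above and away from zero, such that $L(g^1)\neq0$.

Put $g^t=(1-t)g^0+tg^1$. The ratio $p_{\theta^0,g^1}/p_0$ is bounded above and away from zero. So $S_{g^t}$ is holomorphic in $t$, and bounded by $C(1+|y|)$, on a fixed complex neighborhood of $[0,1]$. Thus $t\mapsto L(g^t)$ is analytic there and is not identically zero. It is nonzero for all small $t>0$, which proves density.

*Part* (c). The span of the scores contains

$$S=\mathbb E[(c_0+c_1f(X))(Y-f(X))\mid Z,Y],$$

and $|S|\le C(1+|y|)$. Fix $z$. As $y\to+\infty$, the conditional law of $f(X)$ given $(Z,Y)=(z,y)$ concentrates at $\sup_{\mathcal X}f$. As $y\to-\infty$, it concentrates at $\inf_{\mathcal X}f$.

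Let $x\to z_0$ and let $y\to\pm\infty$ through real values. By dominated convergence, $F_S(x,y)/y$ tends to $c_0+c_1\sup f$ and to $c_0+c_1\inf f$, respectively. One of these limits is nonzero, because $f$ is not constant.

Near a pole, $f$ takes every real value of large modulus. Hence $m_S$ is unbounded near $z_0$, and $S\notin\mathcal S(z_0)$.

*Part* (d). Let $\psi\in\mathcal S(z_0)$, and take $x\ne z_0$ near $z_0$ with $B(x)\ne0$. The entire function $F_\psi(x,\cdot)$ takes the same value at all the points

$$A(x)+B(x)(x-z_0)^\alpha e^{2\pi ij\alpha},\qquad j\in\mathbb Z.$$

These points are dense in a circle, so $F_\psi(x,\cdot)$ is constant. Hence $\partial_yF_\psi\equiv0$, and (5.3) gives $\langle\psi,\dot\ell\rangle=0$. Therefore $I(\mathcal S(z_0))=0$, and Lemma 5.1(a) concludes the proof. □

*Proof of Corollary* 4.1. For $k>s_0$,

$$|\Delta^k_\tau f|\le C\sum_j2^{-js_0}\min\{1,(2^j\tau)^k\}=O(\tau^{s_0}).$$

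In the other direction, let $J$ be any interval, let $k\ge1$, and take $\tau=\pi2^{-j}$. The operator $\Delta_\tau^k$ annihilates the terms of index larger than $j$, and it multiplies the $j$th term by $(-2)^k$. Integrate $\Delta^k_\tau f$ against $\cos(2^jx)$ times a fixed smooth nonnegative bump supported inside $J$. The terms of smaller index contribute less than any power of $2^{-j}$. Hence $\omega_k(f,\tau,J)\ge c\tau^{s_0}$ for these values of $\tau$ with $j$ large, and by monotonicity for all small $\tau$.

Thus (A4) holds, and the first assertion follows from Theorem 3.1(a).

For the second, Lemma 5.4 and the last inequality show that every weak limit of an admissible sequence lies in the closed space

$$\mathcal S=\{\psi:\partial_yF_\psi(x,f(x))=0\text{ for all }x\in\mathcal X\}.$$

By (5.3), the score for $\beta$ is orthogonal to $\mathcal S$. Apply Lemma 5.1(a). □

### 5.6. *Proof of Theorem* 3.2.

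By Lemma 5.3(a), $\mathcal S_\gamma$ contains all weak limits of admissible sequences. When $\gamma=\infty$, we apply that lemma with every finite value. Part (a) now follows from Lemma 5.1(b).

For (b), there are finitely many poles in each $B_t$. Choose $t>\gamma$ such that no pole satisfies $\gamma\le V\le t$. If $\psi\in\mathcal S_\gamma$, then $m_\psi$ is holomorphic near $\{V\le t\}$.

In design (U) we must also check the growth condition of Lemma A.2(a). Put

$$\Psi(z)^2=\bar h(z)^{-1}\int\psi(z,y)^2p_0(z,y)\,dy .$$

By (A5), $f(x+iy)$ is bounded for $|y|\le t$ and large $|x|$. So (5.1) and the Cauchy–Schwarz inequality give

$$\sup_{|y|\le t}|m_\psi(x+iy)|\le C+C(\Psi*\eta)(x).$$

By Jensen's inequality, $\int(\Psi*\eta)^2\bar g\le\int\Psi^2\bar h=\|\psi\|^2$, as required.

In both designs we get $\varrho_N(m_\psi)\le e^{-(t-o(1))C_N}=o(n^{-1/2})$. So every element of $\mathcal S_\gamma$ is resolved.

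Let $D$ be a real polynomial such that $Df$ has no pole in $B_t$. As in Step 1 of the proof of Lemma 5.2, each $wf^j$ with $j\le2$ equals $m_\psi$ for a function $\psi$ of the form $(\varphi*\eta)(z)$ times a polynomial in $y$. Such a $\psi$ belongs to $\mathcal S_\gamma$. Thus condition (iii) holds, and Lemma 5.2 proves (b).

For (c), let $\psi\in\mathcal S_\infty$. By (5.2), $|m_\psi|\le C\exp(CR_j^2)$ on the given circles. By the maximum principle, $m_\psi$ is entire of order at most two. Lemma A.2(c) gives $\varrho_N(m_\psi)\le N^{-1/2+o(1)}=o(n^{-1/2})$. Condition (iii) follows as before, with the given function $D$. □

## APPENDIX

The two lemmas below show, in opposite directions, that $N$ observations of $Z$ resolve the covariate up to frequency, or degree, $C_N$.

**LEMMA A.1.** *Let $u=v*\eta$, where $\int v^2\bar h\le CN$ and $\|u\|_{1,\bar g}\le C$. Then $u$ is entire. For every $\epsilon>0$ and every compact set, there is $C'$ such that, on that set and for large $N$,*

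$$|u(z)|\le C'C_N^2\exp\{(1+\epsilon)C_NV(z)\}.$$

PROOF. *Design* (U). Here $\bar h(z)\ge ce^{-C|z|}$. By the Cauchy–Schwarz inequality, $u$ is entire and

$$|u(x+iy)|\le C\sqrt N\exp\{C|x|+y^2/2\}.$$

Put $u_\epsilon(z)=u(z)e^{-\epsilon z^2/2}$. Since $e^{-\epsilon x^2/2}\le C\bar g(x)$, the transform $u_\epsilon^\star$ is bounded by a constant. Shifting the line of integration by $t/(1+\epsilon)$ also gives

$$|u_\epsilon^\star(t)|\le C\sqrt N\exp\{-t^2/(2+2\epsilon)\}.$$

In the Fourier inversion formula for $u_\epsilon(z)$, use the first bound for $|t|\le(1+\epsilon)C_N$ and the second elsewhere. The first part is at most $CC_Ne^{(1+\epsilon)C_NV(z)}$. The second is at most $N^{-\epsilon/2+o(1)}$ on compact sets.

*Design* (B). By (5.1), $u$ is entire and $|u(z)|\le C\sqrt Ne^{C|z|^2}$. Its $j$th Taylor coefficient is therefore at most $C\sqrt N(C/j)^{j/2}$. On compact sets, the terms of degree larger than $k=\lfloor(1+\epsilon)C_N\rfloor$ sum to at most $N^{-\epsilon/2+o(1)}$.

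The remaining polynomial has bounded norm in $L_1(\mathcal X)$. By Nikol'skii's inequality it is bounded by $Ck^2$ on $\mathcal X$ [9]. By the Bernstein–Walsh inequality it is bounded by $Ck^2e^{kV(z)}$ on $\mathbb C$ [15]. □

**LEMMA A.2.** (a) *Let $m$ be holomorphic near $\{V\le t\}$, where $t>0$. In design* (U)*, assume that $x\mapsto\sup_{|y|\le t}|m(x+iy)|$ belongs to $L_2(\bar g)$. Then $\varrho_N(m)\le\exp\{-(t-o(1))C_N\}$.*

(b) *If $m\in B^s_{1,\infty}(\mathcal X)\cap L_2(\mathcal X)$ with $s>0$, then $\varrho_N(m)=O(C_N^{-s})$.*

(c) *In design* (B)*, if $m$ is entire of order at most $\rho$, where $\rho\ge2$, then $\varrho_N(m)\le N^{-1/\rho+o(1)}$.*

PROOF. *Design* (B). We combine polynomial approximation with Hermite polynomials, as in [6]. Let $u(x)=\sum_{j\le k}b_jx^j$ with $k\le C_N$, and put

$$v_0(z)=\int u(z+iw)\eta(w)\,dw,\qquad S=\sum_j|b_j|(3\sqrt{\log N})^j .$$

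Then $v_0*\eta=u$ and $|v_0(z)|\le\sum_j|b_j|(|z|+\sqrt k)^j$.

Truncate $v_0$ to $|z|\le2\sqrt{\log N}$. The truncated function is bounded by $S$. On $\mathcal X$, the discarded part contributes at most $SN^{-2+o(1)}$ to the convolution. Hence

$$\varrho_N(u)\le SN^{-1/2+o(1)}.\tag{A.1}$$

For (a) and (b), take $k=\lfloor(1-\epsilon)C_N\rfloor$. The theorems of Bernstein and Jackson [9] provide polynomials of degree $k$ whose distance to $m$ in $L_1(\mathcal X)$ is $O(e^{-tk})$ and $O(k^{-s})$, respectively. These polynomials are bounded in $L_1(\mathcal X)$, so their coefficients are at most $C^k$. Thus $S\le N^{(1-\epsilon)/2+o(1)}$. By (A.1), $\varrho_N(u)\le N^{-\epsilon/2+o(1)}$, which is negligible. Letting $\epsilon\to0$ proves (a), and any fixed $\epsilon$ proves (b).

For (c), take the Taylor polynomial of degree $k=\lfloor C_N\rfloor$. For $\rho'>\rho$ we have $|b_j|\le Cj^{-j/\rho'}$. The remainder on $\mathcal X$ is then at most $N^{-1/\rho'+o(1)}$. The numbers $j^{-j/\rho'}(9\log N)^{j/2}$ increase for $j\le k$, so $S\le N^{1/2-1/\rho'+o(1)}$. Apply (A.1) and let $\rho'\downarrow\rho$.

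*Design* (U). For (b), convolve $m$ with a de la Vallée-Poussin kernel whose spectrum lies in $[-C_N/2,C_N/2]$. By Jackson's theorem on the line [14], the error is $O(C_N^{-s})$ in $L_1(\mathbb R)$. The same holds in $L_1(\bar g)$, because $\bar g$ is bounded. By Plancherel's formula, the approximant equals $v*\eta$ with $\|v\|_2\le CN^{1/8}$. This proves (b).

For (a), let $0<\epsilon<1$, $\lambda=(1-\epsilon)C_N$ and

$$K(x)=\frac{\sin\lambda x}{\pi x}\,e^{-\epsilon x^2/2}.$$

Then $0\le K^\star(\tau)\le\exp\{-(|\tau|-\lambda)_+^2/(2\epsilon)\}$, and therefore $K^\star/\eta^\star\le N^{(1-\epsilon)/2}$.

In the integral defining $m*K$, split the sine into two exponentials and shift the lines of integration by $\pm it$. The residue at the origin gives $m(x)$, so

$$|m(x)-m*K(x)|\le Ce^{-\lambda t}\int e^{-\epsilon w^2/2}\sup_{|y|\le t}|m(x-w+iy)|\,dw .$$

Since $\bar g(x)\le e^{C|w|}\bar g(x-w)$, we get $\|m-m*K\|_{1,\bar g}\le Ce^{-\lambda t}$. The same inequality for $\bar g$ shows that convolution with $K$ has norm at most $C\lambda$ on $L_1(\bar g)$.

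Let $T=\{\bar g\ge N^{-\epsilon/2}\}$. Then

$$\|m\mathbb 1_T\|_2\le CN^{\epsilon/4},\qquad\|m\mathbb 1_{T^c}\|_{1,\bar g}\le C\Big(\int_{T^c}\bar g\Big)^{1/2}\le CN^{-\epsilon\nu/4}.$$

Define $v$ by $v*\eta=(m\mathbb 1_T)*K$. Then $\|v\|_2\le CN^{1/2-\epsilon/4}$, and

$$\varrho_N(m)\le Ce^{-\lambda t}+C\lambda N^{-\epsilon\nu/4}+CN^{-\epsilon/4}\log N .$$

The last two terms are negligible. Letting $\epsilon\to0$ completes the proof. □

*Justification of Remark* 3.2. Let $\bar g$ be Gaussian. The proof of Theorem 3.1 uses the tail conditions of design (U) only through Lemmas A.1 and A.2(a).

In Lemma A.1, (5.1) still gives $|u(z)|\le C\sqrt Ne^{C|z|^2}$. Take $u(z)e^{-Ez^2}$ in place of $u_\epsilon$, with $E$ a large constant. Its Fourier transform is bounded by $C\min(1,\sqrt Ne^{-ct^2})$. The lemma follows with $C_N=K\sqrt{\log N}$ for $K$ large.

Lemma A.2(a) is applied only to functions with Gaussian decay in the strip. For these the truncation to $T$ is not needed, and the same computation bounds the error in $L_1(\mathbb R)$. □
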